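# Verifying Any Notion of Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted probabilities should be checked for calibration before they guide decisions, and the labels needed for the check are expensive. How many are needed depends on how calibration error is defined, and so far the answer has been worked out one definition at a time. We give the answer for all definitions at once. Fix the distribution of a model's outputs and any set of unacceptable miscalibration patterns. The number of labels needed to rule out this set is given by a formula in the pairwise inner products of the patterns, up to a factor that depends only on the smallest probability the model outputs. The formula is the classical second moment lower bound. To show that it is always attained, we introduce *the diluted verifier*, which mixes the real labels with labels drawn from the model. The theorem covers every goodness-of-fit problem with bounded likelihood ratios, with no convexity, symmetry or smoothness assumption. In Gaussian noise boundedness is not needed, and the second moment method asymptotically loses at most a factor of 2 in sample size, which is sharp. Finally, we show that estimating a calibration error is as hard as estimating it in Gaussian white noise, again without smoothness assumptions.

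## 1 Introduction

A hospital is offered a model that reports each patient's risk of a complication. Before relying on it, the hospital wants evidence that the model is calibrated: among patients given risk 0.2, about one in five should have the complication. Running the model is cheap, but every label requires a follow-up visit. How many labels does the hospital need?

Kumar, Liang and Ma [1] showed that the answer depends sharply on what is being verified. Binning can hide almost all the calibration error of a model with continuous outputs. For a model with $B$ equally likely outputs, a debiased estimator lowers the cost from order $B$ to order $\sqrt B$. They asked which other notions of calibration are measurable, and whether their estimator can be improved. Later work answered such questions for many individual notions [2–9], each with its own analysis. The one general tool, uniform convergence, misses even the $\sqrt B$ rate (Example 3.1).

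*We determine the number of labels needed to verify any notion of calibration.* Represent each way of being miscalibrated by a vector $\theta$, and let $\mathcal A$ be any set of unacceptable vectors. Up to a factor depending only on the model's smallest output probability, the number of labels needed to rule out $\mathcal A$ with error probability $\delta$ is (Theorem 4.1)

$$
\inf\Big\{n:\ \mathbb E_{\theta,\theta'\sim\pi}\,e^{n\langle\theta,\theta'\rangle}\ge 1/\delta\ \text{ for every distribution }\pi\text{ on }\mathcal A\Big\}.
$$

That this many labels are necessary is Ingster's second moment method [10]. The converse is new to our knowledge. A second moment can be large because of events too rare to be observed, so a large second moment does not usually yield a test.

To get around this, *we propose the diluted verifier*. It discards half of the labeled points, adds points labeled by the model itself, and averages a squared statistic over this randomness. Averaging makes the rare events contribute on typical samples.

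The argument applies well beyond calibration. For detecting an arbitrary set of signals in Gaussian noise, *we show that the second moment method asymptotically loses at most a factor of 2 in sample size*, and that 2 is optimal (Theorem 5.3). We also treat estimation: *every estimator in white noise has a counterpart that uses labels and has no larger mean-squared error, and conversely*, after multiplying the sample size by a bound on the likelihood ratios (Theorem 5.2).

Our results count labels. The optimal verifier need not be computationally efficient.

## 2 Setup and background

### 2.1 Calibration errors

A model maps an input to a score $Z$ in the simplex of distributions on $[K]$. The label is $Y\in[K]$. Let $\mu$ be the law of $Z$, and let $\eta_y(z)=\mathbb P(Y=y\mid Z=z)$. The model is calibrated if $\eta(Z)=Z$ almost surely.

**Definition 2.1 (Weighted calibration error [11]).** For a class $\mathcal W$ of functions from scores to $\mathbb R^K$,

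$$
\mathrm{CE}_{\mathcal W}=\sup_{w\in\mathcal W}\mathbb E\big[w(Z)\cdot(\eta(Z)-Z)\big].
$$

Suitable classes give the $\ell_p$, binned, top-label, marginal, kernel and smooth calibration errors. Our main theorem does not require even this form.

### 2.2 Verification

We treat $\mu$ as known, since it depends only on unlabeled data. Proposition 4.5 replaces this assumption by a finite unlabeled sample. Given $\mu$, exactly one law of $(Z,Y)$ is calibrated: draw $Z\sim\mu$ and then $Y\sim Z$. Call it $P$.

Let $\mathcal A$ be any nonempty set of laws with score distribution $\mu$. A typical choice is the set of laws whose calibration error is at least $\epsilon$.

**Definition 2.2 (Label complexity).** A verifier with error $\delta$ is a possibly randomized test. It accepts with probability at least $1-\delta$ under $P$, and with probability at most $\delta$ under every $Q\in\mathcal A$. We write $n^*(\mathcal A,\delta)$ for the least number of independent labeled points for which one exists.

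A verifier may do anything on laws outside $\mathcal A\cup\{P\}$. Section 5 covers estimation, and tests that must accept a larger set of laws.

### 2.3 Miscalibration patterns

We identify a law $Q$ with its *pattern* $\theta=dQ/dP-1$, so that $\theta(z,y)=\eta_y(z)/z_y-1$. Inner products are taken in $L^2(P)$. The *overlap* of two patterns is

$$
\langle\theta,\theta'\rangle=\mathbb E\sum_{y=1}^K\frac{(\eta_y(Z)-Z_y)(\eta'_y(Z)-Z_y)}{Z_y}.
$$

Let $\Lambda$ be a number with $dQ/dP\le\Lambda$ for all $Q\in\mathcal A$. If the model never outputs a probability below $\tau$, we may take $\Lambda=1/\tau$, with no assumption on the truth.

Theorems 4.1 and 5.2 use nothing else about calibration. They hold for any probability measure $P$ on a standard Borel space.

We write $\mathrm{Poi}(NQ)$ for an unordered sample from $Q$ whose size is Poisson with mean $N$. More generally, $\mathrm{Poi}(\nu)$ is a Poisson process with finite intensity $\nu$. Besides thinning and superposition, we use the following identity for bounded $h$:

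$$
\mathbb E_{S\sim\mathrm{Poi}(\nu)}\prod_{x\in S}(1+h(x))=\exp\int h\,d\nu. \tag{1}
$$

## 3 What makes calibration hard to verify?

In this section we show that the size of the weight class does not determine the label complexity, and we define the quantity that does. Proofs are in Appendix A.

**Example 3.1.** Let $K=2$, let $B\ge 2$ be a power of two, and let $Z_1$ be uniform on $2^B$ points of $[1/4,3/4]$. Consider weights $(s(z),0)$, with $s$ in one of two classes:

1. the $\pm1$ functions that are constant on each of $B$ bins of equal mass;
2. the parity functions, after identifying the points with $\{\pm1\}^B$.

Both classes have $2^B$ members and VC dimension $B$. For $\epsilon\le1/5$ and $\delta=1/4$, ruling out error at least $\epsilon$ takes $\Theta(\sqrt B/\epsilon^2)$ labels for the first class and $\Theta(B/\epsilon^2)$ for the second.

The difference is that distinct parities are exactly orthogonal, while two random binned functions have overlap of order $B^{-1/2}$.

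**Definition 3.2 (Overlap complexity).** For real $n\ge0$, let

$$
\Phi(n)=\inf_\pi\mathbb E_{\theta,\theta'\sim\pi}\,e^{n\langle\theta,\theta'\rangle},
\qquad
n^\circ(\mathcal A,\delta)=\inf\{n:\Phi(n)\ge1/\delta\}.
$$

Here $\pi$ ranges over finitely supported distributions on $\mathcal A$, which we call priors, and $\theta,\theta'$ are independent.

Expanding the exponential gives

$$
\mathbb E\,e^{n\langle\theta,\theta'\rangle}=1+\sum_{k\ge1}\frac{n^k}{k!}\big\|\mathbb E_\pi\theta^{\otimes k}\big\|^2. \tag{2}
$$

So $\Phi$ is nondecreasing and at least 1. Jensen's inequality gives

$$
\Phi(cn)\ge\Phi(n)^c\qquad(c\ge1). \tag{3}
$$

The next bound is classical [10].

**Proposition 3.3 (Small overlaps prevent verification).** For $\delta\le1/4$, we have $n^*(\mathcal A,\delta)\ge\frac12n^\circ(\mathcal A,\delta)$.

The function $\Phi$ also has a dual description. Define a *kernel calibration error* and its cost by

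$$
U(\theta)=\sum_{k\ge1}\langle A_k,\theta^{\otimes k}\rangle,
\qquad
\sigma_n^2(U)=\sum_{k\ge1}\frac{k!\,\|A_k\|^2}{n^k},
\qquad A_k\in L^2(P^k).
$$

For symmetric kernels that are centered in each argument, $\sigma_n^2(U)$ is the variance under $\mathrm{Poi}(nP)$ of the unbiased estimator of $U$. The squared binned error studied in [1] has this form, with only a $k=2$ term.

**Proposition 3.4 (Dual form).** For $n>0$,

$$
\sqrt{\Phi(n)-1}=\max_{\sigma_n(U)\le1}\ \inf_{\theta\in\mathcal A}U(\theta).
$$

So when $\Phi(n)$ is large, some statistic has small variance under $P$ and a large mean throughout $\mathcal A$. This is not yet a verifier, because nothing controls the variance on $\mathcal A$.

## 4 The diluted verifier

We now show that a gap in means is enough.

### 4.1 Algorithm

Fix $n>0$ and put $N=2(\Lambda+1)n$. The verifier takes a labeled sample $S$ whose size is Poisson with mean $N$.

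**Step 1 (Dilution):** Define a random sample $S'$ as follows. Keep each point of $S$ independently with probability $1/2$. Then add an independent $\mathrm{Poi}(\frac{\Lambda N}{2}P)$ sample. The added points are labeled by the model, so they cost no labels.

**Step 2 (Choice of statistic):** Without looking at $S$, choose a statistic $F$ and a number $M>0$ such that

$$
\mathbb E_PF(S')^2\le1,
\qquad
\mathbb E_QF(S')\ge M\quad\text{for all }Q\in\mathcal A. \tag{4}
$$

The subscript gives the law of the real data. Lemma B.1 shows that $M=\sqrt{\Phi(n)}$ is attainable.

**Step 3 (Averaging):** Compute $V(S)=\mathbb E[F(S')^2\mid S]$, where the average is over the randomness of Step 1. Accept if $V(S)\le M$.

### 4.2 Analysis

Our main theorem says that overlap complexity is label complexity.

**Theorem 4.1 (Label complexity of verification).** Let $\mathcal A$ be any nonempty set of laws with $dQ/dP\le\Lambda$. For every $\delta\in(0,1/4]$,

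$$
\tfrac12\,n^\circ(\mathcal A,\delta)\ \le\ n^*(\mathcal A,\delta)\ \le\ 12(\Lambda+1)\,n^\circ(\mathcal A,\delta).
$$

The proof is in Appendix B. Its core is the following lemma.

**Lemma 4.2 (A gap in means suffices).** If (4) holds, the diluted verifier has error at most $1/M$.

Here is the idea. Under $P$ the claim is Markov's inequality. Under $Q$, the condition $Q\le\Lambda P$ implies that the synthetic points contain a fresh sample from $Q$, although the verifier cannot tell which points form it. So Step 1 in effect resamples half of the data from the unknown truth. After such resampling, the average of $F^2$ cannot be small on any likely set of samples. This last fact is a case of reverse hypercontractivity [12, 13], for which we give a short direct proof.

**Lemma 4.3 (Resampling inequality).** Let $S\sim\mathrm{Poi}(\nu)$. Form $\widetilde S$ by keeping each point with probability $1/2$ and adding an independent $\mathrm{Poi}(\nu/2)$ sample. For all measurable $u,v\ge0$,

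$$
\mathbb E\big[u(S)^2v(\widetilde S)^2\big]\ge\big(\mathbb E u(S)\big)^2\big(\mathbb E v(\widetilde S)\big)^2.
$$

The linear dependence on $\Lambda$ in Theorem 4.1 cannot be improved.

**Example 4.4.** Let $\Lambda>1$. Suppose a binary model always predicts $a\in(0,1/\Lambda]$, and $\mathcal A$ contains only the truth $\Lambda a$. For $\delta=1/4$, we have $n^*\ge\frac{\Lambda-1}{3}n^\circ$.

A model with very small probabilities can still be verified. Replace each label by a uniform one with probability $1/2$, and average the model with the uniform distribution. This halves $\eta-z$ and gives $\Lambda\le K+1$. The matching lower bound then refers to the smoothed problem.

For weighted calibration errors, unlabeled data can replace knowledge of $\mu$.

**Proposition 4.5 (Unknown score distribution).** Fix $\delta\le1/4$. Suppose scores lie in a countable set with all coordinates at least $1/\Lambda$, and weights take values in $[-1,1]^K$. Let

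$$
\bar n(\epsilon)=\sup_\mu n^\circ(\{\mathrm{CE}_{\mathcal W}\ge\epsilon\},\delta),
$$

where an empty set contributes 0.

1. A verifier with error $\delta$ for every $\mu$ needs $\bar n(\epsilon)/2$ labels, however many unlabeled scores it has.
2. Some verifier has error $2\delta$ for every $\mu$. It uses $n=\lfloor12(\Lambda+1)\bar n(\epsilon/2)\rfloor$ labels and $m=\lceil(n^2+64/\epsilon^2)/\delta\rceil$ scores in total.

### 4.3 Consequences

Take $\delta=1/4$. The first three statements below follow directly from Theorem 4.1 and Proposition 3.4, and hold up to a factor $O(\Lambda)$ in the number of labels.

**Which notions are verifiable.** A set $\mathcal A$ can be ruled out with $n$ labels if and only if some kernel calibration error with $\sigma_n(U)\le1$ is at least $\sqrt3$ on $\mathcal A$. Thus higher-order versions of the debiased estimator account for everything that can be verified.

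**Comparing notions.** Suppose two families of patterns, possibly for different models, satisfy $\langle\theta_s,\theta_t\rangle\ge\langle\vartheta_s,\vartheta_t\rangle$ for all $s,t$. Then the first is no harder to rule out than the second. No reduction between the two problems is needed.

**Computing the cost.** For finite $\mathcal A$, the number $\Phi(n)$ is the value of a convex quadratic program in $|\mathcal A|$ variables. The exact linear program for the best verifier has one variable for each possible dataset.

**A worked example.** The theorem gives rates without designing a test. The joint smooth calibration error uses all weights into $[-1,1]^K$ whose coordinates are 1-Lipschitz.

**Corollary 4.6.** Fix $K$ and $\tau\le1/(2K)$. In the worst case over models with all probabilities at least $\tau$, the number of labels needed to rule out joint smooth calibration error at least $\epsilon$ is, as $\epsilon\to0$,

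$$
\Theta(\epsilon^{-2})\ \text{ for }K\le4,
\qquad
\Theta(\epsilon^{-(K-1)/2})\ \text{ for }K\ge6.
$$

For $K=5$ it is $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log^2(1/\epsilon))$.

## 5 Measuring calibration

Often we want the value of a calibration error, or a test that accepts every model with small error. In this section we show that these problems are also governed by overlaps alone. Proofs are in Appendix C.

**Definition 5.1 (White noise experiment).** Fix an orthonormal basis $(e_j)$ of $L^2(P)$. At sample size $n$ we observe $\xi_j=\langle e_j,\theta\rangle+g_j/\sqrt n$, where the $g_j$ are independent standard normal variables.

By rotation invariance, this experiment depends on a family of patterns only through their overlaps.

**Theorem 5.2 (Transfer of estimators).** Let $\mathcal Q$ be any family of laws with patterns in $L^2(P)$, and let $T:\mathcal Q\to\mathbb R$ be any bounded functional.

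1. Suppose $dQ/dP\le\Lambda$ on $\mathcal Q$. For every estimator of $T$ in white noise of size $n$, some estimator based on $\mathrm{Poi}(\Lambda nQ)$ has no larger mean-squared error at any $Q\in\mathcal Q$.
2. Suppose $dQ/dP\ge1/\Lambda$ on $\mathcal Q$. For every estimator of $T$ based on $\mathrm{Poi}(nQ)$, some estimator in white noise of size $\Lambda n$ has no larger mean-squared error at any $Q\in\mathcal Q$.

The idea is to pair statistics in the two experiments that have the same mean at every $Q$, and then compare their variances. Taking $T$ to be an indicator covers tests between any two sets of laws.

For calibration errors, the lower bound on $dQ/dP$ can be dropped. Let $\mathcal Q$ contain all truths for a model whose probabilities are at least $1/\Lambda$. Let $T$ be any bounded weighted calibration error. Write $R$ and $R_{\rm wn}$ for the minimax mean-squared errors from Poisson samples and from white noise. Then

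$$
R(\Lambda n)\le R_{\rm wn}(n)\le4R(2n). \tag{5}
$$

Finally, in white noise our characterization holds with a sharp constant and no boundedness assumption.

**Theorem 5.3 (Sharp constant).** Let $\mathcal A$ be any nonempty subset of a separable Hilbert space. Let $\mathrm{err}(N)$ be the least error of a test of $\theta=0$ against $\theta\in\mathcal A$ in white noise of size $N$. For all $0<n<N/2$,

$$
\frac1{4\Phi(N)}\ \le\ \mathrm{err}(N)\ \le\ \Phi(n)^{-(1-2n/N)}.
$$

In particular, if $\Phi(n)\to\infty$ along a sequence of problems, then $\mathrm{err}(cn)\to0$ for every $c>2$. This implication fails for every $c<2$.

## 6 Related work

Optimal rates for testing or bounding calibration error are known for Hölder calibration curves [2] and for discrete inputs [3]. Other work studies kernel tests [4], distance to calibration [5], multiclass auditing [6], testable metrics for decision making [7, 8], and confidence intervals [9]. Theorem 4.1 gives matching bounds for an arbitrary notion, and for each score distribution separately. Corollary 4.6 uses the multiscale argument familiar from testing in Wasserstein distance [14].

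The theorem of Kraft and Le Cam expresses minimax testing error as a total variation distance between convex hulls of $n$-sample laws [15]. That distance is rarely computable, so Ingster's method bounds it by a second moment [10]. Matching tests are known for structured alternatives, including several combinatorial families [16], many cones [17], quadratically convex orthosymmetric sets [18], and identity testing [19]. In spiked models, second moment bounds have repeatedly missed the truth by a factor of $\sqrt2$ in signal strength [20, 21]. Theorem 5.3 shows that, once the prior is optimized, this is the largest possible loss in any Gaussian signal detection problem. We know of no earlier converse for arbitrary alternatives.

Reverse hypercontractivity is due to Borell [12], and Mossel, Oleszkiewicz and Sen [13] extended it to arbitrary product spaces. Liu, van Handel and Verdú [22] smooth a test and apply it to prove impossibility results. We use it to construct tests. Our statistic $V$ is an e-value in the sense of [23].

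Asymptotic equivalence with white noise [24, 25] covers all bounded losses, but it needs smoothness and fails without it [26]. Theorem 5.2 drops smoothness by restricting to squared loss and allowing a constant factor in sample size. Its proof uses the Fock space structure shared by Poisson and Gaussian variables [27]. Kunisky [28] gives related comparisons of likelihood ratio norms across exponential families.

## 7 Conclusion

We proved three results: 1. Pairwise overlaps determine the label complexity of verifying any notion of calibration. 2. In Gaussian noise the second moment method is asymptotically tight to a factor of 2. 3. Estimating a calibration error is equivalent to estimating it in white noise. Several questions remain:

1. **Very small probabilities:** Example 4.4 shows that $n^\circ$ can be too small when likelihood ratios are unbounded. What replaces it?
2. **No unlabeled data:** The problem then resembles two-sample testing. Is there a similar formula?
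3. **Simple verifiers:** Do quadratic statistics combined with a union bound always come within logarithmic factors of optimal?
4. **Computation:** For which weight classes can the optimal number of labels be reached in polynomial time?

## A Proofs for Section 3

We use one Hilbert space fact repeatedly. A nonempty closed convex set has a point $x_0$ of least norm, and every $x$ in the set satisfies

$$
\langle x_0,x\rangle\ge\|x_0\|^2. \tag{6}
$$

**Proof of Proposition 3.3.** Let $\psi\in[0,1]$ be the rejection probability of a verifier with $n$ labels, as a function of the data. For a prior $\pi$, let $L=\mathbb E_\pi\prod_{i=1}^n(1+\theta(x_i))$. By Cauchy–Schwarz,

$$
(1-\delta)^2\le(\mathbb E_P\psi L)^2\le\delta\,\mathbb E_PL^2
=\delta\,\mathbb E(1+\langle\theta,\theta'\rangle)^n
\le\delta\,\mathbb E e^{n\langle\theta,\theta'\rangle}.
$$

The last step uses $1+\langle\theta,\theta'\rangle=\mathbb E_P[(1+\theta)(1+\theta')]\ge0$. Since $\delta\le1/4$, we get $\Phi(n)\ge(1-\delta)^2/\delta\ge\delta^{-1/2}$. By (3), $\Phi(2n)\ge1/\delta$. ∎

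**Proof of Proposition 3.4.** Map each pattern to

$$
\Gamma(\theta)=\big(\sqrt{n^k/k!}\;\theta^{\otimes k}\big)_{k\ge1}\in\bigoplus_{k\ge1}L^2(P^k).
$$

Let $x_0$ be the point of least norm in the closed convex hull of $\Gamma(\mathcal A)$. By (2), $\|x_0\|^2=\Phi(n)-1$.

The kernel errors with $\sigma_n(U)\le1$ are exactly the maps $\theta\mapsto\langle a,\Gamma(\theta)\rangle$ with $\|a\|\le1$. Each has infimum over $\mathcal A$ at most $\langle a,x_0\rangle\le\|x_0\|$. By (6), equality holds for $a=x_0/\|x_0\|$, or for $a=0$ if $x_0=0$. ∎

The next lemma gives the upper bounds in our examples.

**Lemma A.1.** If $0<n<n^\circ(\mathcal A,1/4)$, there is a prior $\pi$ such that every orthogonal projection $\Pi$ of rank at most $D$ satisfies $\mathbb E_\pi\|\Pi\theta\|^2\le\sqrt{6D}/n$.

*Proof.* Choose $\pi$ for which (2) is less than 4, and let $\Sigma=\mathbb E_\pi[\theta\otimes\theta]$. The $k=2$ term gives $n^2\|\Sigma\|_{\rm HS}^2/2\le3$. Now $\mathbb E_\pi\|\Pi\theta\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt D\,\|\Sigma\|_{\rm HS}$. ∎

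Regard a weight $w$ as the function $(z,y)\mapsto w_y(z)$. Then

$$
\mathbb E[w(Z)\cdot(\eta(Z)-Z)]=\langle w,\theta\rangle. \tag{7}
$$

**Proof of Example 3.1.** *Lower bounds.* Let $a=5\epsilon/2\le1/2$. For $s$ in either class, put $\eta_1(z)=z_1+a\sqrt{z_1z_2}\,s(z)$, which lies in $[0,1]$. Its calibration error is at least $a\sqrt3/4\ge\epsilon$. Two such patterns have overlap $a^2\,\mathbb E[s(Z)s'(Z)]$.

Take $s$ uniform in the class. For bins and for parities respectively,

$$
\Phi(n)\le\cosh(na^2/B)^B\le e^{n^2a^4/(2B)},
\qquad
\Phi(n)\le1+2^{-B}e^{na^2}.
$$

So $n^\circ\ge\sqrt B/a^2$ for bins and $n^\circ\ge B\log2/a^2$ for parities. Apply Proposition 3.3.

*Upper bounds.* The binned weights have norm at most 1 and span a space of dimension $B$. By (7), every unacceptable pattern has a projection of norm at least $\epsilon$ on this space. Lemma A.1 gives $n^\circ\le\sqrt{6B}/\epsilon^2$, and Theorem 4.1 applies with $\Lambda=4$. For parities, Hoeffding's inequality and a union bound estimate all $2^B$ correlations to within $\epsilon/3$ from $O(B/\epsilon^2)$ labels. ∎

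## B Proofs for Section 4

### B.1 Label complexity (proof of Theorem 4.1)

We first prove the resampling inequality, then analyze Steps 3 and 2, and finally combine them.

**Proof of Lemma 4.3.** By monotone convergence, we may assume that $u$ and $v$ are bounded.

*One coordinate.* Let $X$ have any law. Let $\widetilde X$ equal $X$ with probability $1/2$, and be an independent copy otherwise. We claim that

$$
\mathbb E[u(X)^2v(\widetilde X)^2]\ge(\mathbb Eu)^2(\mathbb Ev)^2. \tag{8}
$$

This is trivial if either mean is zero, so normalize both means to 1. Let $s$ be the product of the standard deviations of $u(X)$ and $v(X)$. Then

$$
\mathbb E[u(X)^2v(X)^2]\ge2\,\mathbb E[u(X)v(X)]-1\ge1-2s,
$$

$$
\mathbb Eu^2\,\mathbb Ev^2\ge1+\operatorname{Var}u+\operatorname{Var}v\ge1+2s.
$$

The left side of (8) is the average of these two quantities, which proves the claim.

*Many coordinates.* Let $(X_j,\widetilde X_j)$, $j\le J$, be independent pairs as above. Then (8) holds for functions of the whole vectors, by induction on $J$. Indeed, condition on the last pair. By the induction hypothesis, the conditional expectation is at least $\bar u(X_J)^2\bar v(\widetilde X_J)^2$, where bars denote averages over the first $J-1$ coordinates. Now apply (8) to $\bar u$ and $\bar v$.

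*Poisson samples.* Write $S$ as the union of $J$ independent $\mathrm{Poi}(\nu/J)$ batches. Form $\widetilde S_J$ by replacing each batch by an independent copy with probability $1/2$. Both $S$ and $\widetilde S_J$ have law $\mathrm{Poi}(\nu)$, and the inequality holds for this pair.

Let $\kappa$ be the fraction of batches kept. Given $\kappa$, the pair is $(C+D,C+D')$, where $+$ denotes union and $C,D,D'$ are independent Poisson samples with intensities $\kappa\nu$, $(1-\kappa)\nu$, $(1-\kappa)\nu$. The pair $(S,\widetilde S)$ has the same description with $\kappa=1/2$. As $J\to\infty$, we have $\kappa\to1/2$ in probability, so the joint laws converge in total variation. Since $u$ and $v$ are bounded, the inequality passes to the limit. ∎

**Proof of Lemma 4.2.** Under $P$ we have $\mathbb EV\le1$, so the verifier rejects with probability at most $1/M$.

Now fix $Q\in\mathcal A$. Since $\Lambda P-Q$ is a nonnegative measure, the synthetic sample has the law of the union of two independent samples,

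$$
\mathrm{Poi}\big(\tfrac N2Q\big)
\quad\text{and}\quad
H\sim\mathrm{Poi}\big(\tfrac N2(\Lambda P-Q)\big).
$$

Hence $S'=\widetilde S+H$, where $(S,\widetilde S)$ is as in Lemma 4.3 with $\nu=NQ$, and $H$ is independent of this pair.

Let $v(\widetilde S)=\mathbb E_H|F(\widetilde S+H)|$. By (4), $\mathbb Ev(\widetilde S)\ge M$. By Jensen's inequality, $V(S)\ge\mathbb E[v(\widetilde S)^2\mid S]$.

Let $u$ be the indicator of $V(S)\le M$, and let $\beta=\mathbb Eu(S)$ be the acceptance probability. Lemma 4.3 gives

$$
M\beta\ \ge\ \mathbb E[u(S)V(S)]\ \ge\ \mathbb E[u(S)^2v(\widetilde S)^2]\ \ge\ \beta^2M^2.
$$

So $\beta\le1/M$. ∎

**Lemma B.1 (Choice of statistic).** Some $F$ satisfies (4) with $M=\sqrt{\Phi(n)}$.

*Proof.* If the data have pattern $\theta$, then $S'$ is a Poisson sample with intensity

$$
\tfrac N2(Q+\Lambda P)=(\Lambda+1)^2\,n\,\Big(1+\frac\theta{\Lambda+1}\Big)P.
$$

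Since $\mathbb E_P\theta=0$, its likelihood ratio against the case $\theta=0$ is

$$
L_\theta(S')=\prod_{x\in S'}\Big(1+\frac{\theta(x)}{\Lambda+1}\Big).
$$

By (1), $\mathbb E_P[L_\theta L_{\theta'}]=e^{n\langle\theta,\theta'\rangle}$. Let $L_*$ be the point of least norm in the closed convex hull of $\{L_\theta:\theta\in\mathcal A\}$, in $L^2$ of the null law of $S'$. Then $\mathbb E_PL_*^2=\Phi(n)$, which lies in $[1,\infty)$. By (6), $\mathbb E_QL_*=\mathbb E_P[L_*L_\theta]\ge\Phi(n)$. Take $F=L_*/\sqrt{\Phi(n)}$. ∎

**Proof of Theorem 4.1.** The lower bound is Proposition 3.3. For the upper bound, assume $n^\circ<\infty$ and fix $m>n^\circ$, so that $\Phi(m)\ge1/\delta$.

Run the diluted verifier with $n=3m$, so that $N=6(\Lambda+1)m$. By Lemmas 4.2 and B.1 and by (3), its error is at most $\Phi(3m)^{-1/2}\le\delta^{3/2}$.

It remains to fix the sample size. Every $\theta\in\mathcal A$ has $\|\theta\|^2=\mathbb E_Q[dQ/dP]-1\le\Lambda-1$. A point mass prior therefore gives $1/\delta\le\Phi(m)\le e^{m(\Lambda-1)}$, so $N\ge6\log(1/\delta)$. A Poisson variable with mean $N$ exceeds $2N$ with probability at most $e^{-N/3}\le\delta^2$.

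So we can simulate the verifier from $\lfloor2N\rfloor$ labels, with error at most $\delta^{3/2}+\delta^2\le\delta$. This gives $n^*\le12(\Lambda+1)m$. Let $m$ decrease to $n^\circ$. ∎

### B.2 Remaining proofs

**Proof of Example 4.4.** We have $\|\theta\|^2=a(\Lambda-1)^2/(1-a)$, so $n^\circ\le\log4/(a(\Lambda-1)^2)$. The total variation distance between $P^n$ and $Q^n$ is at most $na(\Lambda-1)$, and error $1/4$ requires it to be at least $1/2$. Hence $n^*/n^\circ\ge(\Lambda-1)/(2\log4)\ge(\Lambda-1)/3$. ∎

**Proof of Proposition 4.5.** For fixed $\mu$, unlabeled scores can be simulated by internal randomness. So part 1 follows from Proposition 3.3.

For part 2, let $\hat\mu$ be the empirical distribution of all $m$ scores, including the labeled ones. Run on the labeled points the verifier that Theorem 4.1 provides for $\hat\mu$ and threshold $\epsilon/2$. If no law with score distribution $\hat\mu$ has error at least $\epsilon/2$, accept.

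Given $\hat\mu$, the labeled scores are a sample without replacement from the $m$ scores. Their labels are drawn independently from $\eta$. So the labeled points are within total variation distance $n^2/(2m)$ of $n$ independent draws from $(\hat\mu,\eta)$. If the model is calibrated, this law is calibrated too.

Suppose instead that $\mathrm{CE}_{\mathcal W}\ge\epsilon$. Fix $w$ with $\mathbb E[w\cdot(\eta-Z)]\ge3\epsilon/4$. Since $|w\cdot(\eta-z)|\le2$, Chebyshev's inequality shows that its average under $\hat\mu$ is at least $\epsilon/2$, except with probability $64/(m\epsilon^2)$.

In both cases the error is at most $\delta+n^2/(2m)+64/(m\epsilon^2)\le2\delta$. ∎

**Proof of Corollary 4.6.** Let $d=K-1$. Constants may depend on $K$ and $\tau$. By Theorem 4.1, it suffices to bound $n^\circ$.

*Upper bound.* Partition the simplex by dyadic cubes of side $2^{-j}$ in its first $d$ coordinates. Let $\Pi_j$ project onto functions of the cell and the label. Its rank is at most $K2^{jd}$.

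Let $w^{(j)}$ take the value of $w$ at a fixed point of each cell, so that $\|w-w^{(j)}\|_\infty\le C2^{-j}$. The difference $w^{(j)}-w^{(j-1)}$ lies in the range of $\Pi_j$. Telescoping in (7) gives

$$
\mathrm{CE}_{\mathcal W}\le C'\sum_{j=0}^J2^{-j}\|\Pi_j\theta\|+C'2^{-J}.
$$

Choose the least $J$ with $C'2^{-J}\le\epsilon/2$. For $n<n^\circ$, average over the prior of Lemma A.1 to get

$$
\epsilon\le C''n^{-1/2}\sum_{j=0}^J2^{j(d/4-1)}.
$$

The sum is $O(1)$ for $d<4$, is $O(\log(1/\epsilon))$ for $d=4$, and is $O(\epsilon^{1-d/4})$ for $d>4$. Solving for $n$ gives the three upper bounds.

*Lower bounds.* Let $b=(1,-1,0,\dots,0)$. First let $\mu$ be a point mass at the uniform score, and take $\eta=z+\epsilon b$. The error is at least $\epsilon$ and $\|\theta\|^2=2K\epsilon^2$, so $n^\circ=\Omega(\epsilon^{-2})$.

Next let $\mu$ be uniform on $m=\Omega(\epsilon^{-d})$ scores that are $4K\epsilon$-separated and have all coordinates at least $1/(2K)$. For independent uniform signs $s(z)$, take $\eta(z)=z+s(z)b/(2K)$. The function $2K\epsilon\,s(z)$ extends to a 1-Lipschitz function into $[-1,1]$. Using it as $w_1$, with the other coordinates zero, shows that the error is at least $\epsilon$.

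The overlaps have the form $m^{-1}\sum_zc_zs(z)s'(z)$ with $0\le c_z\le1$. So $\Phi(n)\le e^{n^2/(2m)}$, and $n^\circ\ge\sqrt m$. ∎

## C Proofs for Section 5

### C.1 Transfer of estimators (proof of Theorem 5.2)

We compare $\mathrm{Poi}(NQ)$ with white noise of size $m$. In part 1, $N=\Lambda n$ and $m=n$. In part 2, $N=n$ and $m=\Lambda n$. Call the experiment of the given estimator the *source*, and the other one the *target*.

**Matching statistics.** For bounded measurable $w$, let $\xi(w)=\sum_j\langle w,e_j\rangle\xi_j$, and define

$$
A_w=e^{-\mathbb E_Pw}\prod_{x\in S}\Big(1+\frac{w(x)}N\Big),
\qquad
G_w=\exp\Big(\xi(w)-\frac{\|w\|^2}{2m}\Big).
$$

By (1) and the Gaussian moment generating function, both have mean $e^{\langle w,\theta\rangle}$. Their second moments are

$$
\mathbb E[A_wA_{w'}]=e^{\langle w+w',\theta\rangle}e^{\mathbb E_Q[ww']/N},
\qquad
\mathbb E[G_wG_{w'}]=e^{\langle w+w',\theta\rangle}e^{\mathbb E_P[ww']/m}.
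$$

**Comparing variances.** Fix $w_1,\dots,w_r$, and consider the matrices $(\mathbb E_Q[w_iw_j]/N)_{ij}$ and $(\mathbb E_P[w_iw_j]/m)_{ij}$. Both are positive semidefinite. In each part of the theorem, the hypothesis makes the target's matrix the smaller one in the semidefinite order.

By the Schur product theorem, entrywise powers preserve this order, and hence so does the entrywise exponential. So $\sum_ic_iA_{w_i}$ and $\sum_ic_iG_{w_i}$ have the same mean, and the target's version has no larger second moment. It therefore has no larger mean-squared error at any $Q\in\mathcal Q$.

**Density.** Let $\nu$ be a finite mixture of laws in the source experiment. We claim that the span of the source statistics is dense in $L^2(\nu)$.

In the Poisson case, the span contains all products $\prod_{x\in S}h(x)$ with $0\le h\le1$. These are bounded, are closed under multiplication, include the constant 1, and generate the $\sigma$-field. The functional monotone class theorem gives density.

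In the Gaussian case, suppose $h\in L^2(\nu)$ is orthogonal to every $G_w$. By uniqueness of Laplace transforms, $\mathbb E_\nu[h\mid\xi(w_1),\dots,\xi(w_r)]=0$ for all bounded $w_1,\dots,w_r$. Take a sequence of bounded functions that is dense in $L^2(P)$. Martingale convergence then gives $h=0$.

**Passing to the whole family.** Let $I$ be a compact interval containing the range of $T$. Clipping to $I$ never increases error, so assume the given estimator takes values in $I$. Let $r(Q)$ be its mean-squared error.

For finite $\mathcal Q_0\subseteq\mathcal Q$ and $\gamma>0$, let $C(\mathcal Q_0,\gamma)$ be the set of $I$-valued target estimators with mean-squared error at most $r(Q)+\gamma$ for all $Q\in\mathcal Q_0$. This set is nonempty: approximate the given estimator by a linear combination of source statistics, transfer it, and clip.

View $C(\mathcal Q_0,\gamma)$ as a subset of $L^2$ of the target's law at $\theta=0$. It is convex and bounded. It is also closed, because every target law is absolutely continuous with respect to that law and the estimators are uniformly bounded. So it is weakly compact. These sets have the finite intersection property, so they have a common element. That element is the required estimator. ∎

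**Proof of (5).** The first inequality is part 1 of the theorem. For the second, consider the patterns $\theta/2$ with $\theta\in\mathcal Q$. They belong to $\mathcal Q$, have likelihood ratio at least $1/2$, and satisfy $T(\theta/2)=T(\theta)/2$.

By part 2, an estimator from a Poisson sample of mean size $2n$ transfers, on these patterns, to white noise of size $4n$. Observing $\theta/2$ at size $4n$ is equivalent to observing $\theta$ at size $n$. Doubling the estimate multiplies its mean-squared error by 4. ∎

### C.2 Sharp constant (proof of Theorem 5.3)

Rescale the observation at size $n$ to $\sqrt n\,\theta+g$. Its likelihood ratios satisfy $\mathbb E_0[L_\theta L_{\theta'}]=e^{n\langle\theta,\theta'\rangle}$.

**Lower bound.** As in Proposition 3.3, a test with error $\delta\le1/2$ satisfies $1/4\le(1-\delta)^2\le\delta\,\Phi(N)$.

**Upper bound.** We use Borell's inequality [12, 13]. Let $(g_j,g_j')$ be independent pairs of jointly normal standard variables with correlation $\rho\ge0$. If $0<p,q<1$ and $\rho^2\le(1-p)(1-q)$, then all measurable $a,b\ge0$ satisfy

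$$
\mathbb E[a(g)b(g')]\ge(\mathbb Ea^p)^{1/p}(\mathbb Eb^q)^{1/q}.
$$

The case of infinite sequences follows from the finite case by truncation and martingale convergence.

Let $X=\sqrt N\theta+g$ be the observation, and put $\rho=\sqrt{n/N}$. With independent noise $g''$, define

$$
X'=\rho X+\sqrt{1-\rho^2}\,g''=\sqrt n\,\theta+g'.
$$

The sequences $g$ and $g'$ have correlation $\rho$. As in Lemma B.1, there is $F\ge0$ with $\mathbb E_0F(X')^2=1$ and $\mathbb E_\theta F(X')\ge\sqrt{\Phi(n)}$ on $\mathcal A$.

Put $p=1-2n/N$ and $t=\Phi(n)^p$. Accept if $V(X)=\mathbb E[F(X')^2\mid X]\le t$. Under the null, Markov's inequality bounds the error by $1/t$.

Under $\theta\in\mathcal A$, let $\beta$ be the acceptance probability. Borell's inequality applies with $q=1/2$, since $(1-p)/2=\rho^2$. It gives

$$
t\beta\ge\mathbb E_\theta\big[\mathbf 1\{V(X)\le t\}F(X')^2\big]\ge\beta^{1/p}\,\Phi(n).
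$$

So $\beta\le(t/\Phi(n))^{p/(1-p)}=\Phi(n)^{-p}$.

**Sharpness.** Let $\mathcal A$ consist of $d$ orthonormal vectors. Then $\Phi(n)=1+(e^n-1)/d$. Given $0<c<2$, choose $\gamma>0$ and $r\in(1,2]$ with $rc(1+\gamma)<2$. For $n=(1+\gamma)\log d$, we have $\Phi(n)\to\infty$ as $d\to\infty$.

At size $N=cn$, the likelihood ratio of the uniform prior is $L=d^{-1}\sum_iL_i$. Under the null, the $L_i$ are independent, with mean 1 and $\mathbb EL_i^r=e^{r(r-1)N/2}$.

The von Bahr–Esseen inequality [29] states that $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$ for independent centered $X_i$ and $1\le r\le2$. It gives

$$
\mathbb E_0|L-1|^r=O\big(d^{-(r-1)(1-rc(1+\gamma)/2)}\big)\to0.
$$

So the mixture approaches the null in total variation, and $\mathrm{err}(cn)\to1/2$. ∎
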